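# Training Is Harder Than Checking: How Many Kernel Evaluations a Support Vector Machine Needs

Claude

*Autonomous unpublished manuscript*

keywords: Support Vector Machine, kernel evaluations, selective forgetting, lower bounds

***Abstract*—A Support Vector Machine (SVM) with $s$ support vectors among $N$ patterns can be checked with $Ns$ kernel evaluations. We determine, up to absolute constants, how many are needed to find it. For the 2-norm soft margin with parameter $C\ge 1$ the answer is $\Theta(N\min\{N,Cs\})$. The lower bound holds for every randomized algorithm, for the Gaussian kernel, and already at constant accuracy. At this accuracy it is attained by the unmodified SoftDoubleMaxMinOver algorithm, which we show never stores more than $\mathcal O(Cs)$ patterns. For the hard margin and the usual 1-norm soft margin the answer is $\Theta(N\min\{N,ds\})$, where $d$ is the largest number of support vectors of a subset of the data. Here Clarkson's sampling method is optimal, and exact training can require $\Omega(N^2)$ evaluations even for well separated classes with six support vectors.**

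## I. Introduction

Much of the time for training a Support Vector Machine [1] is spent on evaluating the kernel. Martinetz, Labusch, and Schneegaß [2] developed the MinOver rule of Krauth and Mézard [3] into a complete training procedure, SoftDoubleMaxMinOver. Each of its steps costs a few rows of the kernel matrix. It learns many patterns which turn out to be superfluous, and it has a mechanism for forgetting them. Their analysis gives an $\mathcal O(t^{-1})$ convergence whose constant depends on the geometry of the data. This leaves open how much superfluous work is done, and whether a more elaborate algorithm could avoid it.

The natural benchmark is the cost of checking a solution. As Bottou and Lin [4] point out, this takes about $Ns$ operations if there are $s$ support vectors. Can an SVM be found at the cost of checking it?

Two lines of work bound the effort in terms of the size of the solution. The first uses conditioning. Garber and Meshi [5] give a linear rate for a pairwise Frank–Wolfe method, governed by a condition number times the sparsity. Shalev-Shwartz, Srebro, and Zhang [7] and Zhang [8] obtain similar bounds, with logarithmic factors, for greedy methods which resemble SimpleSVM [6]. The second line is combinatorial. Clarkson's sampling algorithm [9] was simplified in [10], [11] and applied to the SVM by Balcázar, Dai, and Watanabe [12].

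Known lower bounds concern other parameters. Clarkson, Hazan, and Woodruff [13] and Cesa-Bianchi, Mansour, and Shamir [14] treat approximate learning in terms of margin, regularization and accuracy. Fernández, Woodruff, and Yasuda [15] determine the number of evaluations for kernel ridge regression and kernel $k$-means up to logarithms. Like [14] and [15], we hide information in rare entries of the kernel matrix. Backurs, Indyk, and Schmidt [16] show, under a complexity assumption, that high-precision training takes nearly quadratic time. To our knowledge, no matching bounds in terms of the number of support vectors were known.

We prove the following worst-case bounds, for $s$ and $N$ above absolute constants.

| Problem | Checking | Training |
|---|---|---|
| 2-norm soft margin, $C\ge1$ | at most $Ns$ | $\Theta(N\min\{N,Cs\})$ |
| Hard margin, or 1-norm soft margin with $C\ge5$ | at most $Ns$ | $\Theta(N\min\{N,ds\})$ |

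The two lower bounds are the main results. Section II fixes the model and provides a search lemma used for both. In Section III we give a data-independent analysis of SoftDoubleMaxMinOver and prove the first line of the table. Section IV proves the second.

## II. Counting Kernel Evaluations

We are given patterns $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_N\}$ with labels $y_i\in\{-1,1\}$. The kernel matrix $K_{ij}=\boldsymbol\Phi(\mathbf x_i)^T\boldsymbol\Phi(\mathbf x_j)$ satisfies $K_{ii}\le1$. An algorithm knows the labels and $C$, and it learns about the patterns only by evaluating entries of $K$. It may be adaptive and randomized, and all other computation is free. *Training* means returning optimal dual coefficients.

Notations:

i) For $\mathcal W\subseteq\mathcal X$ containing both classes, the classifier $c(\mathcal W)=(\mathbf w,b)$ minimizes
$$J_{\mathcal W}(\mathbf w,b)=\|\mathbf w\|^2+\sum_{\mathbf x_i\in\mathcal W}L(\xi_i),\qquad \xi_i=\max\{0,\,1-y_i(\mathbf w^T\boldsymbol\Phi(\mathbf x_i)-b)\}.$$
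Here $L(\xi)=C\xi^2$ for the 2-norm and $L(\xi)=C\xi$ for the 1-norm soft margin. For the hard margin, $L(0)=0$ and $L(\xi)=\infty$ otherwise, and the data are assumed separable. If $b$ is not unique, we take the smallest optimal value.

ii) A pattern *violates* a classifier if $\xi_i>0$. A set $\mathcal B\subseteq\mathcal W$ containing both classes is a *basis* of $\mathcal W$ if no pattern of $\mathcal W\setminus\mathcal B$ violates $c(\mathcal B)$. For $\mathcal B\subseteq\mathcal W'\subseteq\mathcal W$ we then have $J_{\mathcal W'}\ge J_{\mathcal B}$, with equality at $c(\mathcal B)$. Hence
$$c(\mathcal W')=c(\mathcal B).\tag{1}$$

iii) The *number of support vectors* $s(\mathcal W)$ is the smallest size of a basis. It equals the number of non-zero dual coefficients whenever these are unique and determine the bias. This is so for the 2-norm and in all our constructions. We write $s=s(\mathcal X)$ and $d=\max_{\mathcal W}s(\mathcal W)$. In the lower bounds, $s$ and $d$ denote prescribed upper bounds on these numbers.

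iv) A *needle family* is a probability distribution on finitely many training sets with the same labels, together with $H$ disjoint sets of kernel entries called *positions*. In each training set, $p$ of the positions are *needles*. The value of a given entry depends only on whether it lies in a needle. With $j=\lceil p/2\rceil$, we require that any $j$ given positions are all needles with probability at most $(2p/H)^j$.

**Lemma 1:** Suppose that, in a needle family, every correct output determines a list of at most $H/88$ positions which contains at least $p/2$ needles. Then an algorithm which is correct with probability at least $3/5$ on every member makes more than $H/264$ evaluations in expectation on some member.

*Proof:* Assume the contrary. Stop the algorithm when it would exceed $H/88$ evaluations. By Markov's inequality it still succeeds with probability at least $3/5-1/3>1/4$. Let it then inspect the listed positions, and fix its random bits suitably. We obtain a deterministic procedure which inspects at most $T=\lfloor H/44\rfloor$ different positions and finds $j$ needles with probability above $1/4$.

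The times of its first $j$ finds determine all answers up to the last of them, and therefore also the $j$ positions found. A union bound over these times shows that the success probability is at most
$$\binom Tj\Big(\frac{2p}H\Big)^j\le\Big(\frac{2epT}{jH}\Big)^j\le\Big(\frac{4e}{44}\Big)^j<\frac14,$$
a contradiction. ■

## III. The 2-Norm Soft Margin

Throughout this section $C\ge1$. Let $G_{ij}=y_iy_jK_{ij}+\delta_{ij}/C$ and $\|\mathbf v\|_G^2=\mathbf v^TG\mathbf v$. Then
$$\|\mathbf v\|_2^2/C\le\|\mathbf v\|_G^2\le2\|\mathbf v\|_1^2.\tag{2}$$

The 2-norm problem is a hard margin problem for the kernel $K+I/C$ [17]. Up to a scaling factor, its dual solution is the unique minimizer $\boldsymbol\alpha^*$ of $f(\boldsymbol\alpha)=\frac12\|\boldsymbol\alpha\|_G^2$ on the set $\mathcal A$ of non-negative vectors which sum to one on each class. The maximum margin is $\Delta^*=\|\boldsymbol\alpha^*\|_G/2$. The minimizer is characterized by
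$$(G\boldsymbol\alpha^*)_i=\lambda_{y_i}+g_i,\qquad g_i\ge0,\qquad g_i\alpha_i^*=0,\tag{3}$$
and $\lambda_++\lambda_-=\|\boldsymbol\alpha^*\|_G^2$.

### A. On the convergence of SoftDoubleMaxMinOver

**Algorithm 1** SoftDoubleMaxMinOver [2]:

```
n ← 1 on one pattern of each class, 0 elsewhere      (t = 1)
repeat
    h ← G n
    for each class do
        i_min ← arg min of h_i over the class
        i_max ← arg max of h_i over its patterns with n_i > 0
        increase n at i_min by 2, decrease n at i_max by 1
    end for
    t ← t + 1
```

**Theorem 1:** For every training set and every $t\ge1$,
$$\|\mathbf n(t)-t\boldsymbol\alpha^*\|_1\le300\,Cs.$$
In particular, at no time do more than $150\,Cs$ non-support vectors have $n_i>0$.

*Proof:* Put $\mathbf u=\mathbf n-t\boldsymbol\alpha^*$, which sums to zero on each class. By (3),
$$E(t):=\tfrac12\|\mathbf n\|_G^2-\tfrac12t^2\|\boldsymbol\alpha^*\|_G^2=\tfrac12\|\mathbf u\|_G^2+t\,\mathbf g^T\mathbf n.$$
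Let $\omega$ be the sum of $h_{i_{\max}}-h_{i_{\min}}$ over both classes. The increment $\mathbf v$ of $\mathbf n$ has $\|\mathbf v\|_1\le6$, and
$$\mathbf h^T\mathbf v\le\mathbf h^T\boldsymbol\alpha^*-\omega=t\|\boldsymbol\alpha^*\|_G^2+\mathbf g^T\mathbf n-\omega.$$
With (2) this yields
$$E(t+1)\le E(t)-\omega+E(t)/t+36.\tag{4}$$

Negative entries of $\mathbf u$ occur only at support vectors. As in [5], this gives
$$\tfrac12\|\mathbf u\|_1\le\sqrt s\,\|\mathbf u\|_2\le\sqrt{2CsE}.\tag{5}$$

Further, $E\le\|\mathbf u\|_G^2+t\,\mathbf g^T\mathbf n=\mathbf h^T\mathbf u$. Subtracting from each $h_i$ the minimum over its class leaves $\mathbf h^T\mathbf u$ unchanged. Terms with $u_i\le0$ are then non-positive. If $u_i>0$, then $n_i>0$, and the term is at most $(h_{i_{\max}}-h_{i_{\min}})u_i$. In each class the positive $u_i$ sum to at most $\min\{t,\frac12\|\mathbf u\|_1\}$. Hence
$$\omega\ge E/t\qquad\text{and}\qquad\omega\ge\sqrt{E/(2Cs)}.$$

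By the first bound and (4), $E$ grows by at most $36$ per step. Since $E(1)\le4$, we have $E(t)\le36t$. The second bound now gives
$$E(t+1)\le E(t)+72-\sqrt{E(t)/(2Cs)}.$$
Thus $E$ cannot grow while it is at least $2\cdot72^2Cs$, and so $E\le10400\,Cs$ at all times. Equation (5) gives the first claim. Each stored non-support vector has $u_i\ge1$, which gives the second. ■

A step uses at most four rows of $K$. If evaluated entries are kept, any fixed accuracy in $\|\mathbf n/t-\boldsymbol\alpha^*\|_1$ is therefore reached with $\mathcal O(N\min\{N,Cs\})$ evaluations.

### B. Exact training

The same order suffices for the exact solution if forgetting is carried to completion after every step, as in the active set methods [6].

**Algorithm 2** Training with complete forgetting:

```
W ← one pattern of each class
repeat
    α ← minimizer of f among the vectors in A supported on W
    r_i ← (Gα)_i minus the common value of Gα on the
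          support of α in the class of i, for all i
    j ← arg min r_i;  if r_j ≥ 0 then return α
    W ← support of α, together with j
```

**Theorem 2:** Algorithm 2 returns $\boldsymbol\alpha^*$ after evaluating at most $\min\{N,128\,Cs+2\}$ different rows of $K$.

*Proof:* The stopping condition is (3). For a step which does not stop, we use a one-step estimate of the kind found in [7], [8].

Let $\mathbf v$ be the $j$-th unit vector minus the restriction of $\boldsymbol\alpha$ to the class of $j$. Then $\boldsymbol\alpha^TG\mathbf v=r_j$, and (2) gives $\|\mathbf v\|_G^2\le8$ and $|r_j|\le8$. The point $\boldsymbol\alpha+|r_j|\mathbf v/8$ is feasible for the next step, so $f$ decreases by at least $r_j^2/16$.

Put $x=2C(f(\boldsymbol\alpha)-f(\boldsymbol\alpha^*))$, and let $S$ be the set of support vectors with $\alpha_i=0$. Convexity, and the optimality of $\boldsymbol\alpha^*$ together with (2), give
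$$\frac x{2C}\le-\mathbf r^T\boldsymbol\alpha^*\le|r_j|\sum_{i\in S}\alpha_i^*,\qquad\sum_{i\in S}(\alpha_i^*)^2\le x.$$

Let $a_1\le\dots\le a_s$ be the non-zero entries of $\boldsymbol\alpha^*$. Starting at zero, lay out consecutive intervals of lengths $a_1^2,\dots,a_s^2$. Let $\psi$ equal $1/a_i$ on the $i$-th interval and zero beyond the last, and put $\Psi(x)=\int_0^x\psi$. Since $\psi$ is non-increasing, $\sum_{i\in S}\alpha_i^*\le\Psi(x)$. The next value $x'$ therefore satisfies $x-x'\ge x^2/(32C\Psi(x)^2)$. Since $\Psi(y)/y$ is also non-increasing,
$$1\le32C\int_{x'}^x\Big(\frac{\Psi(y)}y\Big)^2dy.$$

The intervals $(x',x)$ of different steps are disjoint. Hardy's inequality [18] states that $\int_0^\infty(\Psi(y)/y)^2dy\le4\int_0^\infty\psi^2$, and here $\int_0^\infty\psi^2=s$. Hence there are at most $128\,Cs$ such steps, each with at most one new row. ■

### C. On the optimality of perceptron-like training

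We now hide the support vectors as pairs of nearly equal points with opposite labels. A point of such a pair has the same kernel values as the other points of its cluster, except against its partner.

**Theorem 3:** Let $C\ge1$, $N\ge24000$ and $2\lceil120/C\rceil\le s\le N$. Consider training sets with at most $s$ support vectors and the kernel $\exp(-\|\mathbf x-\mathbf x'\|^2)$. An algorithm which, with probability $2/3$, returns an $\boldsymbol\alpha$ with $\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_1\le1/2$ needs $\Omega(N\min\{N,Cs\})$ evaluations in expectation on one of them.

*Proof:* Put
$$r=\Big\lceil\frac{120}C\Big\rceil,\quad p=\Big\lceil\frac s{400r}\Big\rceil,\quad m'=\Big\lfloor\frac N{2pr}\Big\rfloor,\quad m=\min\Big\{m',\Big\lfloor\frac{rC}{120}\Big\rfloor\Big\},\quad\beta=\frac{40}{rC}.$$
Then $r\le120$, $2pr\le s$, $m'\ge100$, $m\ge1$ and $\beta\le1/(3m)$.

i) *The training sets.* Take $p$ positive clusters of $m$ points and $p$ negative clusters of $m'$ points. Match the positive to the negative clusters uniformly at random, and choose one point of each cluster uniformly and independently. The points chosen in two matched clusters are *twins*. Every point occurs $r$ times in $\mathcal X$. To reach exactly $N$ patterns, add further points to the first negative cluster. These occur once and are never twins.

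Define a matrix $S$ on the points. It is $1$ on the diagonal, $\beta$ for different points of one cluster, $1-2\beta/3$ for a pair of twins, and $0$ otherwise. We show that $S$ is positive semidefinite.

The matrix has one block for each matched pair of clusters $P,Q$, where $|P|=m$. If $a\in P$ and $a'\in Q$ are the twins, the quadratic form of the block is
$$(1-\beta)\|\mathbf z\|_2^2+\beta\Big(\sum_Pz_i\Big)^2+\beta\Big(\sum_Qz_i\Big)^2+2(1-2\beta/3)z_az_{a'}.$$
By the Cauchy–Schwarz inequality,
$$z_a^2\le\Big(\frac1\beta+\frac{m-1}{1-\beta}\Big)\Big[\beta\Big(\sum_Pz_i\Big)^2+(1-\beta)\sum_{P\setminus\{a\}}z_i^2\Big],$$
and the first factor is at most $4/(3\beta)$. The form is thus at least
$$(1-\beta/4)z_a^2+(1-\beta)z_{a'}^2+2(1-2\beta/3)z_az_{a'}.$$
This is non-negative, since its determinant is $\beta(3-7\beta)/36>0$.

So $S$ is the Gram matrix of unit vectors. Dividing them by $\sqrt{10}$ gives points with Gaussian kernel values $\exp(-(1-S_{ij})/5)$. With $q=e^{-1/5}$, these values are $1-\tau$ for twins, $q+\beta'$ within a cluster, and $q$ for all other pairs of different points. Here $\tau\le2\beta/15$ and $\beta'\ge q\beta/5$. Hence
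$$\beta'-\tau\ge0.03\,\beta>1/(rC).\tag{6}$$

ii) *The solution.* Give the weight $1/(pr)$ to every copy of a twin. The contributions of $q$ from the two classes cancel. The overlap $(G\boldsymbol\alpha)_i$ is $(\tau+1/(rC))/p$ for twins and $\beta'/p$ for all other patterns. By (3) and (6), this vector is $\boldsymbol\alpha^*$. There are $2pr\le s$ support vectors.

iii) *The search.* The positions are the $H=p^2mm'$ pairs of a positive and a negative point, not counting the added points. The needles are the pairs of twins. For $j=\lceil p/2\rceil$, any $j$ positions are all needles with probability at most
$$\frac{(p-j)!}{p!\,(mm')^j}\le\Big(\frac{2p}H\Big)^j.$$

Given a correct output, add up the weights of the copies of each point and select the $p$ heaviest points of each class, again ignoring the added points. Every twin which is not selected can be paired with its own selected non-twin of at least the same weight. Each such pair contributes at least $1/p$ to the error. So at most $p/2$ twins are missed, and the $p^2\le H/100$ positions between selected points contain at least $p/2$ needles.

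Lemma 1 applies. Finally, $pm'\ge N/480$ and $p\lfloor rC/120\rfloor\ge Cs/96000$, so $H=\Omega(N\min\{N,Cs\})$. ■

*Remark 1:* The same bound holds for finding coefficients whose hyperplane has margin at least $(1-\varepsilon)\Delta^*$ for the kernel $K+I/C$, with $\varepsilon=1/200$. The angle between such a normal vector and the optimal one has cosine at least $1-\varepsilon$. Since $\|\boldsymbol\alpha^*\|_G^2\le13/(prC)$, a positive multiple of the output has squared Euclidean distance at most $26\varepsilon/(pr)$ from $\boldsymbol\alpha^*$. Every missed twin contributes at least $1/(2p^2r)$, so again at most $p/2$ are missed.

## IV. The Hard Margin and the 1-Norm Soft Margin

Without the diagonal term $I/C$, the left inequality in (2) is lost. The role of $C$ is then taken by $d$.

### A. Training from a single sample

Algorithm 3 is the single-sample form of Clarkson's method [9]. This form and its leave-one-out analysis go back to [10], [11]. We only have to distinguish $s$ from $d$ and count kernel evaluations.

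**Algorithm 3** One attempt, with budget $M$ and $r=\lceil\sqrt{NM}\,\rceil$:

```
if r ≥ N − 2 then evaluate all of K and return the solution
W ← the first pattern of each class and r random other patterns
repeat
    evaluate K on W × W and find a smallest basis B of W
    evaluate the rows of B
    V ← patterns outside W which violate c(W)
    if V is empty then return the dual solution of B
    W ← W ∪ V
give up as soon as |W| > 3r + 2 or more than M rows are required
```

**Theorem 4:** For each of the three losses, an SVM can be trained exactly with $\mathcal O(N\min\{N,ds\})$ evaluations in expectation, without knowing $s$ or $d$.

*Proof:* An attempt costs $\mathcal O(NM)$. If the loop returns, $\mathcal B$ is a basis of $\mathcal X$, and the output is optimal.

Consider a run which never gives up, and let $\mathcal B^*$ be a smallest basis of $\mathcal X$. If $\mathcal V$ is disjoint from $\mathcal B^*$, then (1) gives $c(\mathcal W)=c(\mathcal W\cup\mathcal B^*)=c(\mathcal B^*)$. All violators then lie in $\mathcal B^*$, so $\mathcal V$ is empty. Thus every round but the last adds an element of $\mathcal B^*$. There are at most $s+1$ rounds, whose bases contain at most $(s+1)d$ patterns.

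Now run the loop on a sample of size $r+1$, and let $\mathbf x$ be a sampled pattern which lies in none of the bases. By (1) and induction, the run on the sample without $\mathbf x$ has the same classifiers and never adds $\mathbf x$. By symmetry, a random pattern outside a sample of size $r$ is therefore added with probability at most $(s+1)d/(r+1)$.

For $M\ge(s+1)d$ the expected number of added patterns is thus at most $r$, and an attempt succeeds with probability at least $1/2$. Making two attempts for each of $M=1,2,4,\dots$ gives expected cost $\mathcal O(Nds)$. No entry has to be evaluated twice. ■

### B. On the optimality of sampling

The training sets of Theorem 3 are of no use here. Once the twins are removed, whole clusters become support vectors, all at the same time. We need a construction in which $p$ groups of $m$ patterns have to be searched, although in every subset at most two groups contribute more than one support vector.

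The negative class is a single pattern at the origin. For a positive definite matrix $P$ and a vector $\mathbf o$, both indexed by the positive patterns, we give these patterns the Gram matrix
$$K=0.9\big[\mathbf 1\mathbf 1^T+\gamma(P-\mathbf o\mathbf 1^T-\mathbf 1\mathbf o^T)\big]=0.9\big[(\mathbf 1-\gamma\mathbf o)(\mathbf 1-\gamma\mathbf o)^T+\gamma(P-\gamma\mathbf o\mathbf o^T)\big].\tag{7}$$
For small $\gamma>0$ it is positive definite, with all entries in $(0.85,1)$.

The hard margin SVM for the origin and a set $\mathcal U$ of positive patterns is given by the point of their convex hull closest to the origin. By (7), its weights minimize
$$F(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TP\boldsymbol\alpha-\mathbf o^T\boldsymbol\alpha$$
over the probability vectors on $\mathcal U$. The squared distance exceeds $0.85$, so the Lagrange multipliers of the hard margin problem are at most $4/0.85<5$. For $C\ge5$, the 1-norm SVM therefore coincides with the hard margin SVM on every subset.

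It remains to choose $F$. Let $p\ge2$, $m\ge1$ and $n\ge2p$.

Notations:

i) The positive patterns are $p$ groups of $m$ *anchors*, and $n$ *candidates* $j=1,\dots,n$. In each group $k$ one anchor $a_k$ is linked to a candidate $j_k$. The $j_k$ are distinct.

ii) $\varepsilon_k=3^{-k}/\sum_{l=1}^p3^{-l}$ and $\theta_k=k-\sum_ll\varepsilon_l$. Then $\sum_k\varepsilon_k\theta_k=0$. No $\theta_k$ vanishes, since $1<\sum_ll\varepsilon_l<3/2$.

iii) $\eta=\varepsilon_p/(10p^2)$, $\rho=\eta/(2p(m+1))$, $\nu_k=\rho^k$ and $t_k=\sqrt{\nu_k(m+1/2)}$.

iv) For a small $\zeta\in(0,1)$, $\tau_j=(\zeta/2)^j$ and $\kappa=\zeta\tau_n$.

v) $A_k$ is the total weight of group $k$, and $v=\sum_k\theta_kA_k$. For candidates, $z_j=\tau_j\alpha_j/\kappa$ and $Z=\sum_jz_j$.

We define
$$2F=v^2+\kappa^2\Big[\sum_k\nu_k\Big(A_k^2+m\sum_{a\text{ in group }k}\alpha_a^2-\varepsilon_kA_k\Big)+\sum_jz_j^2+\zeta Z^2-2\sum_kt_k\alpha_{a_k}z_{j_k}\Big].$$
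Apart from $\zeta Z^2$, the quadratic terms of group $k$ and candidate $j_k$ in the bracket are
$$(z_{j_k}-t_k\alpha_{a_k})^2+\nu_k\Big(A_k^2+m\sum_{a\ne a_k}\alpha_a^2-\tfrac12\alpha_{a_k}^2\Big).$$
By Cauchy–Schwarz, $\alpha_{a_k}^2\le(2-1/m)(A_k^2+m\sum_{a\ne a_k}\alpha_a^2)$. So the quadratic part of the bracket is positive definite in the anchor weights and $\mathbf z$, uniformly in $\zeta$. In particular, $P$ is positive definite.

The groups can be pictured as weights at the points $\theta_k$ of a lever, which the term $v^2$ keeps in balance. A group with its link carries the weight $\varepsilon_k$ on a single anchor. A group without its link spreads its weight and tends to carry too little. The later groups cannot restore the balance, and all but one of them drop out.

**Lemma 2:** For sufficiently small $\zeta$ and every choice of the links:

a) For every $\mathcal U$, the minimizer of $F$ has at most $2p+2m-1$ non-zero entries.

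b) If $\mathcal U$ contains all positive patterns, its support consists of all $a_k$, all $j_k$, and at most one further candidate.

*Proof:* Let $\lambda$ be the multiplier of $\sum_i\alpha_i=1$. Put $\ell(k)=(\theta_kv-\lambda)/\kappa^2$, an affine function of $k$. For the anchors $a\in\mathcal U$ of group $k$ and the candidates $j\in\mathcal U$, the optimality conditions are
$$\ell(k)+\nu_k(A_k+m\alpha_a-\varepsilon_k/2)-\delta_{a,a_k}t_kz_{j_k}\ge0,\tag{8}$$
$$z_j+\zeta Z-\sum_k\delta_{j,j_k}t_k\alpha_{a_k}\ge\frac\lambda{\kappa\tau_j},\tag{9}$$
with equality on the support.

i) *At most one unlinked candidate has positive weight.* Suppose that $i<j$ are two such candidates, and put $y=z_i+\zeta Z>0$. By (9), $z_j+\zeta Z\ge2y/\zeta$. Hence $z_j\ge y/\zeta$ and $\zeta Z\ge y$, which contradicts $z_i>0$.

So the support contains at most $p+1$ candidates. For a) it suffices to show that it contains at most $p+2m-2$ anchors. This is clear if it meets at most one group.

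ii) *Passing to the limit.* There are finitely many choices of the links, of $\mathcal U$ and of the support. It therefore suffices to prove a) and b) along any sequence $\zeta\to0$ on which all three are fixed. Constants in $\mathcal O(\cdot)$ below do not depend on $\zeta$.

Assume that the support meets at least two groups. Equality in (8) gives $\ell(k)=\mathcal O(1+Z)$ for two values of $k$, and hence for all $k$. Since $\lambda=-\kappa^2\sum_k\varepsilon_k\ell(k)$, the right side of (9) is $\mathcal O(\zeta(1+Z))$. Summing the equalities in (9) yields $Z=\mathcal O(1)+\mathcal O(\zeta Z)$. Thus $Z$ and $\ell$ stay bounded.

It follows that $\alpha_j\le\zeta z_j\to0$ for all candidates, and $v=\kappa^2(\ell(2)-\ell(1))\to0$. We pass to a convergent subsequence and use the same symbols for the limits. Then $\sum_kA_k=1$ and $\sum_k\theta_kA_k=0$, that is,
$$\sum_k\varphi(k)(A_k-\varepsilon_k)=0\quad\text{for every affine function }\varphi.\tag{10}$$

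The limit of (9), with equality for positive $z_j$, gives $z_{j_k}=t_k\alpha_{a_k}$ if $j_k\in\mathcal U$. Call group $k$ *complete* if both $a_k$ and $j_k$ lie in $\mathcal U$. Then (8) becomes
$$\ell(k)+\nu_k(A_k+\mu_a\alpha_a-\varepsilon_k/2)\ge0,\tag{11}$$
where $\mu_a=-1/2$ for the linked anchor of a complete group and $\mu_a=m$ otherwise. Equality still holds on the whole fixed support, including anchors whose weight tends to zero.

iii) *A single group.* Let group $k$ be complete. If an anchor $a\ne a_k$ of this group is in the support, comparing (11) for $a$ and $a_k$ gives $m\alpha_a\le-\alpha_{a_k}/2$. Both weights then vanish. Hence $A_k=\alpha_{a_k}$ in every case, and if $A_k>0$, then $a_k$ is the only anchor of the group in the support. Moreover, (11) for $a_k$ gives
$$A_k=\max\{0,\ \varepsilon_k-2\ell(k)/\nu_k\}.\tag{12}$$

If group $k$ is incomplete and $A_k>0$, its heaviest anchor has $m\alpha_a\ge A_k$ and satisfies (11) with equality. So every incomplete group has
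$$A_k\le\varepsilon_k/4+|\ell(k)|/(2\nu_k).\tag{13}$$
Finally, $|\ell(k)|\le(m+1)\nu_k$ for every group which meets the support.

iv) *Proof of a).* Let $l<l'$ be the last two groups which meet the support. Extrapolating $\ell$ from $l$ and $l'$ gives
$$|\ell(k)|\le2p(m+1)\nu_l\le\eta\nu_k\qquad\text{for all }k<l.$$
By (12), each complete group $k<l$ has $|A_k-\varepsilon_k|\le2\eta<\varepsilon_k$. It therefore contributes exactly one anchor.

Suppose that some group before $l$ is incomplete, and let $k$ be the first. Apply (10) with $\varphi(i)=i-k-1$. The terms with $i<k$ sum to at least $-2\eta p^2$. By (13), the term $i=k$ is at least $3\varepsilon_k/4-\eta/2$. Since $A_i\ge0$, the terms with $i>k$ sum to at least
$$-\varepsilon_k\sum_{h\ge1}(h-1)3^{-h}=-\varepsilon_k/4.$$
The total is at least $\varepsilon_k/2-3\eta p^2>0$, which contradicts (10).

Thus all groups before $l$ are complete, and the support contains at most $(p-2)+2m$ anchors.

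v) *Proof of b).* We first return to the minimizers along the sequence. The choice $\alpha_{a_k}=\varepsilon_k$ shows that $\min F\le\mathcal O(\kappa^2)$. By the uniform definiteness of the bracket, the minimizers have $v=\mathcal O(\kappa)$ and bounded $\mathbf z$. So the weight of the candidates tends to zero. As no $\theta_k$ vanishes, the support must meet two groups, and ii) and iii) apply.

All groups are complete. By (12), $\ell(k)(A_k-\varepsilon_k)<0$ whenever $\ell(k)\ne0$. Equation (10) with $\varphi=\ell$ forces $\ell=0$. Hence $\alpha_{a_k}=\varepsilon_k>0$ and $z_{j_k}=t_k\varepsilon_k>0$ in the limit. Together with i) and iii), this proves b). ■

**Theorem 5:** Let $6\le s\le d\le N$ and $N\ge800$. Consider the hard margin, or the 1-norm soft margin with $C\ge5$. Suppose that an algorithm trains, with probability $2/3$, every set of $N$ patterns which has at most $s$ support vectors and whose subsets have at most $d$. Then it needs $\Omega(N\min\{N,ds\})$ evaluations in expectation on one of these sets. This holds even if the margin is known to exceed $0.46$.

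*Proof:* Put
$$p=\max\{2,\lfloor s/400\rfloor\},\qquad m=\min\{\lfloor d/6\rfloor,\lfloor N/(4p)\rfloor\},\qquad n=N-1-pm.$$
Then $n\ge N/2\ge200p$. Fix $\zeta$, and then $\gamma$, small enough for all choices of the links. Counting the origin, Lemma 2 gives at most $2p+2\le s$ support vectors, and at most $2p+2m\le d$ for every subset. The margin is at least $\sqrt{0.85}/2>0.46$.

Choose the links uniformly at random. The positions are the $H=pmn$ pairs of an anchor and a candidate, and the needles are the links. For an anchor $a$ of group $k$, the entry $P_{aj}$ is $-\kappa t_k\tau_j$ if $(a,j)$ is a link and $0$ otherwise. Nothing else in (7) depends on the links. Any $i\le p$ positions are all links with probability at most $(m(n-p))^{-i}\le(2p/H)^i$. So we have a needle family.

By Lemma 2 b), a correct output names at most $p(p+1)\le H/88$ positions which contain all needles. Since $H=\Omega(N\min\{N,ds\})$, Lemma 1 completes the proof. ■

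For $s=6$ and $d=N$ we obtain $\Omega(N^2)$. For $d=s$ and $N\ge s^2$, training costs $\Theta(Ns^2)$, although no subset has more than $s$ support vectors.

*Remark 2:* For the hard margin, independently drawn data are not much easier. Draw $\lceil N\ln(100s)\rceil$ patterns uniformly from one of these training sets. With probability at least $0.99$ the sample contains all support vectors, and then it has the same solution. Lemma 1 only requires success probability $3/5$, so training on such a sample also takes $\Omega(N\min\{N,ds\})$ evaluations.

## V. Conclusions

We determined the worst-case number of kernel evaluations for SVM training in terms of the number of support vectors. Until the whole kernel matrix has to be read, training exceeds the $Ns$ evaluations of checking by a factor of order $C$ for the 2-norm soft margin, and of order $d$ for the hard margin and the 1-norm soft margin.

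Learning superfluous patterns is therefore unavoidable. A 2-norm method which pays one kernel row for each selected pattern must, on some data, select $\Omega(\min\{N,Cs\})$ different patterns. For large $C$ and $N\gg s$, nearly all of them have to be forgotten again. At fixed accuracy, SoftDoubleMaxMinOver is within a constant factor of the best possible algorithm.

The bounds concern algorithms which see the data only through the kernel, and the hard training sets are high-dimensional. We have not optimized the constants. Theorem 3 holds at constant accuracy, whereas Theorem 5 relies on very small differences between kernel values and is a statement about exact training.

## References

[1] C. Cortes and V. Vapnik. Support-vector networks. *Mach. Learn.*, 20(3):273–297, 1995.

[2] T. Martinetz, K. Labusch, and D. Schneegaß. SoftDoubleMaxMinOver: Perceptron-like training of support vector machines. *IEEE Trans. Neural Networks*, 20(7), 2009.

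[3] W. Krauth and M. Mézard. Learning algorithms with optimal stability in neural networks. *J. Phys. A*, 20, 1987.

[4] L. Bottou and C.-J. Lin. Support vector machine solvers. In *Large-Scale Kernel Machines*. MIT Press, 2007.

[5] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *NIPS*, 2016.

[6] S. V. N. Vishwanathan, A. J. Smola, and M. N. Murty. SimpleSVM. In *ICML*, 2003.

[7] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20:2807–2832, 2010.

[8] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 57(9), 2011.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

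[11] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Comput. Geom.*, 44(2), 2011.

[12] J. Balcázar, Y. Dai, and O. Watanabe. A random sampling technique for training support vector machines. In *ALT*, 2001.

[13] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59(5), 2012.

[14] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

[15] M. Fernández, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *ICML*, 2019.

[16] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*, 2017.

[17] N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines and Other Kernel-based Learning Methods*. Cambridge University Press, 2000.

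[18] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, Theorem 327. Cambridge University Press, 2nd edition, 1952.
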